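\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{tikz}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\score}{\mathsf{s}}

\begin{document}
\title[On the verification of graph neural networks]{On the verification of graph neural networks and the tails of the activation function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the satisfiability problem for Graph Neural Networks (GNNs): does a given network accept some vertex of some graph? For GNNs without global readout, this problem is known to be decidable when the activation is eventually constant, as is the truncated ReLU. We settle it for the sigmoid and the hyperbolic tangent, for which it is decidable with two layers and undecidable with three. Undecidability persists under an arbitrarily large classification margin. It also holds when vertices aggregate only over their out-neighbors, a setting in which ReLU networks can be verified. The lower bound extends to softplus, ELU, SiLU and GELU, and to every nondecreasing activation that, under a mild regularity condition, approaches a finite limit without reaching it. The starting point is an idea of Khalife and Basu: in a tree of depth two, one sum of sigmoids determines a whole multiset of integers. We use such sums to check runs of counter machines.
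\end{abstract}

\maketitle

\section{Introduction}

A Graph Neural Network (GNN) has finitely many weights, but it can be run on graphs of any size, including graphs much larger than those on which it was trained. Testing therefore covers only a small part of its behavior, and one would like algorithms that reason about all inputs at once. The basic task is \emph{satisfiability}: given a GNN that classifies vertices, decide whether it accepts some vertex of some graph. Checking a safety property, or the equivalence of two classifiers, contains this task as a special case. We refer to~\cite{KuL26} for a recent survey.

Much is known for piecewise linear activations. S\"alzer and Lange~\cite{SL23} proved undecidability results for reachability problems in ReLU networks. Benedikt, Lu, Motik and Tan~\cite{BLMT24,BLT} then classified satisfiability according to the activation and the type of aggregation. Without global readout, the problem is decidable for \emph{eventually constant} activations, and PSPACE-complete for the truncated ReLU (see also the independent work~\cite{NSST24}). For the ReLU it is decidable if vertices aggregate only over their out-neighbors, and undecidable if messages travel in both directions. With global readout it is undecidable already for the truncated ReLU, although a decidable fragment is identified in~\cite{BLPT26}.

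This classification leaves out the two classical bounded activations, the sigmoid and the hyperbolic tangent, as well as the smooth variants of the ReLU. For these, decidability is known when all arithmetic is performed in a finite number system~\cite{SST25}. Feedforward sigmoid networks can also be verified, provided that Schanuel's conjecture holds~\cite{IZBK23}. A sigmoid converges to its limits exponentially fast, so one might expect it to behave like an eventually constant function. \emph{Is satisfiability decidable for GNNs whose activation saturates only in the limit?} To our knowledge this question has remained open, even for the sigmoid.

We answer it with an idea from the study of separation power. Khalife and Basu~\cite{KB23} used the Lindemann--Weierstrass theorem to show that a sum $\sum_i\sigma(k_i)$, for the sigmoid and some related activations, determines the multiset of positive integers $k_i$. Hence a single neuron separates the roots of all trees of depth two. Separation results for general graphs appear in~\cite{AGA23,BKR24} for generic weights, and in~\cite{KoL26} for rational weights under Schanuel's conjecture. We use the same sum as a test: it allows one vertex to compare two multisets of unbounded size, and this is enough to check a computation.

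Our first result (Theorem~\ref{thm:exact}) is that with two layers one cannot decide whether some vertex lies exactly on the decision boundary. Our main result (Theorem~\ref{thm:margin}) is that with three layers satisfiability is undecidable, even with an arbitrarily large margin, for a wide class of activations. It follows that, among bounded monotone activations satisfying a mild regularity condition, the eventually constant ones are the only ones for which satisfiability can be decidable. Finally, for the sigmoid and the hyperbolic tangent, three layers is the exact threshold (Theorem~\ref{thm:two}). All three results are unconditional.

Section~\ref{sec:results} contains the definitions and the statements, and Section~\ref{sec:overview} explains the ideas. The proofs occupy Sections~\ref{sec:exact} to~\ref{sec:two}.

\section{Formal statement of results}\label{sec:results}

We write $\N=\{0,1,2,\dots\}$ and $[r]=\{1,\dots,r\}$. Graphs are finite, and each vertex has one of $\ell$ colors. We consider two settings. In the \emph{undirected} setting, $N(v)$ is the set of neighbors of $v$. In the \emph{directed} setting, $N(v)$ is the set of out-neighbors of $v$, and rooted trees are oriented away from the root. Our theorems hold in both settings.

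\begin{definition}[GNN, score, satisfiability]\label{def:gnn}
Let $\sigma:\R\to\R$. A $\sigma$-GNN with $L$ layers consists of rational matrices $A_t,B_t$ and rational vectors $\mathbf b_t$, for $t\in[L]$. On a graph $G$, let $\xi^0(v)\in\{0,1\}^\ell$ indicate the color of $v$, and let
\[
\xi^{t}(v)=\sigma\Big(A_t\,\xi^{t-1}(v)+B_t\sum_{w\in N(v)}\xi^{t-1}(w)+\mathbf b_t\Big),
\]
where $\sigma$ acts on each coordinate. The last layer has one neuron, and the argument of $\sigma$ in this neuron is the \emph{score} $\score(G,v)$, or $\score(v)$ for short. The GNN \emph{accepts} $v$ if $\score(v)\ge0$. It is \emph{satisfiable} if it accepts some vertex of some graph.
\end{definition}

\begin{remark}
This is the model of~\cite{BKM20,BLMT24} without global readout. For the sigmoid, acceptance is the usual condition $\xi^L(v)\ge1/2$. Our lower bounds pass to every model containing this one, for instance to GNNs with deeper combination functions or with global readout.
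\end{remark}

Recall that $\mathrm{sigmoid}(x)=1/(1+e^{-x})$, $\mathrm{softplus}(x)=\log(1+e^x)$, $\mathrm{SiLU}(x)=x\,\mathrm{sigmoid}(x)$ and $\mathrm{GELU}(x)=x\,\Phi(x)$, where $\Phi$ is the standard normal distribution function. The function $\mathrm{ELU}$ equals $x$ for $x\ge0$ and $e^x-1$ for $x<0$.

\begin{definition}[Tame activation, soft tail]
A \emph{Hardy field} is a field of germs at $+\infty$ of real functions that contains the constants and is closed under differentiation. A function $\sigma$ is \emph{tame} if each of $x\mapsto\sigma(x)$ and $x\mapsto\sigma(-x)$ has its germ in a Hardy field. It has a \emph{soft tail} if, at $+\infty$ or at $-\infty$, it has a finite limit but is not constant in any neighborhood. It is \emph{eventually constant} if it is constant near $+\infty$ and constant near $-\infty$.
\end{definition}

Tameness only rules out oscillation at infinity. A germ in a Hardy field is eventually $C^k$ for each $k$, is eventually monotone and of constant sign, and has a limit in $[-\infty,\infty]$. Hardy fields can be extended by exponentials, logarithms and antiderivatives~\cite{Ros83}. Thus sigmoid, $\tanh$, $\arctan$, $x/(1+|x|)$, softplus, ELU and $\exp$ are all nondecreasing tame functions with a soft tail.

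We first recall the two earlier results that are closest to ours. Neither is needed in the proofs.

\begin{theorem}[{\cite{BLMT24}, \cite[Theorems 4.10 and 6.20]{BLT}}]\label{thm:known}
Satisfiability of $\sigma$-GNNs is decidable if $\sigma$ is eventually constant and restricts to a computable map $\Q\to\Q$. In the directed setting, it is also decidable for $\sigma=\mathrm{ReLU}$.
\end{theorem}

\begin{theorem}[\cite{KB23}]\label{thm:KB}
For $\sigma\in\{\exp,\mathrm{sigmoid},\cosh,\sinh,\tanh\}$, there is a two-layer $\sigma$-GNN with one neuron per layer that gives different values to the roots of any two non-isomorphic unicolored rooted trees of depth two.
\end{theorem}

Our results are the following.

\begin{theorem}\label{thm:exact}
Let $\sigma$ be one of $\exp$, $\mathrm{sigmoid}$, $\cosh$, $\sinh$, $\tanh$, $\mathrm{softplus}$, $\mathrm{SiLU}$, $\mathrm{ELU}$. Given a two-layer $\sigma$-GNN with integer weights, it is undecidable whether $\score(G,v)=0$ for some graph $G$ and vertex $v$.
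\end{theorem}

\begin{theorem}\label{thm:margin}
Let $\sigma$ be a nondecreasing tame function with a soft tail, or let $\sigma\in\{\mathrm{SiLU},\mathrm{GELU}\}$. Consider three-layer $\sigma$-GNNs with integer weights that are promised to satisfy one of the following conditions:
\begin{itemize}
\item[(a)] $\score(G,v)\le0$ for every graph $G$ and every vertex $v$;
\item[(b)] the score takes arbitrarily large positive values at roots of trees of depth at most three.
\end{itemize}
No algorithm determines which of the two conditions holds.
\end{theorem}

\begin{theorem}\label{thm:two}
For $\sigma\in\{\mathrm{sigmoid},\tanh\}$, satisfiability of two-layer $\sigma$-GNNs is decidable.
\end{theorem}

Subtracting an integer $m\ge1$ from the last bias turns (a) into $\score\le-m$ and preserves (b). So satisfiability is undecidable for the activations of Theorem~\ref{thm:margin}, whatever the margin. For example, one cannot tell a sigmoid GNN whose output never exceeds $0.01$ from one whose output sometimes exceeds $0.99$. A bounded monotone function is either eventually constant or has a soft tail, so Theorems~\ref{thm:known} and~\ref{thm:margin} give a dichotomy.

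\begin{corollary}
Let $\sigma$ be bounded, nondecreasing and tame. If $\sigma$ is not eventually constant, then satisfiability of $\sigma$-GNNs is undecidable. The converse holds when $\sigma$ restricts to a computable map $\Q\to\Q$.
\end{corollary}

\section{Overview of the proofs}\label{sec:overview}

We encode the configurations of a counter machine by integers, so that one step of the machine is a map $f$ that is affine on residue classes, and halting configurations are sent to $1$. A halting run $n=k_1,\dots,k_m$ is represented by the tree of Figure~\ref{fig:tree}. The color of the child $v_i$ gives the residue class of $k_i$, and its number of leaves gives the quotient. With $g(k)=\sigma(-k)$, one layer suffices for $v_i$ to compute $g(k_i)-g(f(k_i))$. These messages telescope, and the root receives $g(n)-g(1)$.

Conversely, suppose that some vertex receives exactly this value. By the linear independence behind Theorem~\ref{thm:KB}, the terms must cancel one by one, and this forces the machine to halt from $n$. No child needs to know which child comes after it, which is why messages in one direction are enough. This gives Theorem~\ref{thm:exact}. Checking a computation by comparing fingerprints of multisets is also the principle of offline memory checking~\cite{BEG94}.

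\begin{figure}[h]
\centering
\begin{tikzpicture}[vtx/.style={rectangle,rounded corners=3pt,fill=blue!20,inner sep=3pt}]
\node[vtx] (u) at (0,2.4) {$u$};
\foreach \a/\x in {1/-4,2/-1,m/4}{
  \node[vtx] (v\a) at (\x,1.1) {$v_{\a}$};
  \node[vtx] (l\a) at (\x-0.8,0) {};
  \node[vtx] (r\a) at (\x+0.8,0) {};
  \node at (\x,0) {$\cdots$};
  \node at (\x,-0.55) {$y_{\a}$ leaves};
  \draw (u)--(v\a) (v\a)--(l\a) (v\a)--(r\a);
}
\node at (1.5,1.1) {$\cdots$};
\end{tikzpicture}
\caption{The tree $T_n$. Each child of $u$ holds one step of the run from $n$, and has the same color as its leaves.}
\label{fig:tree}
\end{figure}

To obtain a margin, the test must tolerate a small error. Linear independence alone does not suffice, since a sum of many tiny messages can approximate any positive number. When the tail of $\sigma$ decays at least exponentially, we use two sums with different rates of decay. Small terms can imitate a large term in one of the sums, but not in both (Lemma~\ref{lem:stable}). The error that can be tolerated depends only on the last configuration, so the child that holds this configuration can announce it. The second layer computes a number that is positive on $T_n$ and is never positive if the machine does not halt. The third layer adds up many copies of this number.

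When the tail decays more slowly, the situation is simpler. Its second differences approximate products well enough to verify a solution of a Diophantine equation (Lemma~\ref{lem:product}). The two cases together give Theorem~\ref{thm:margin}.

For Theorem~\ref{thm:two}, note that with two layers the score is a bounded term plus a sum of messages that can be chosen independently. Only the largest message of each color matters, and we show how to compute the corresponding suprema.

\section{Checking a computation with one sum}\label{sec:exact}

We describe networks through the quantities they compute. A \emph{feature of level $0$} is an integer linear combination of the coordinates of $\xi^0$. A \emph{feature of level $t+1$} is an integer linear combination of functions
\[
v\mapsto\sigma\Big(\varphi(v)+\sum_{w\in N(v)}\varphi'(w)+b\Big),
\]
where $\varphi,\varphi'$ are features of level $t$ and $b\in\Z$. By induction, if $\varphi,\varphi'$ are features of level $L-1$, then $\varphi(v)+\sum_{w\in N(v)}\varphi'(w)$ is the score of an $L$-layer GNN with integer weights. We write $c_j=c_j(v)\in\{0,1\}$ for the indicator that $v$ has color $j$, and $x_j=x_j(v)$ for the number of vertices of color $j$ in $N(v)$.

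The first lemma is a version of Conway's encoding of counter machines~\cite{Con72}, arranged so that the codes increase along a run.

\begin{lemma}\label{lem:machine}
There are integers $r,S\ge2$, a set $H\subseteq[r]$ and a map $f:C\to C\cup\{1\}$, where $C=\{k\in\N:k\ge S\}$, with the following properties. For $j\in[r]$ and $x\in\N$, put $a_j(x)=rx+S+j-1$ and $b_j(x)=f(a_j(x))$.
\begin{itemize}
\item[i)] Each $b_j$ is an affine function with integer coefficients.
\item[ii)] If $j\in H$, then $b_j(x)=1$ for all $x$. If $j\notin H$, then $b_j(x)>a_j(x)$ for all $x$.
\item[iii)] Say that $n\in C$ \emph{halts} if some iterate of $f$ sends $n$ to $1$. It is undecidable whether a given $n$ halts.
\end{itemize}
\end{lemma}

\begin{proof}
By Minsky's theorem~\cite{Min67}, there is a deterministic two-counter machine for which it is undecidable whether it halts from a given configuration. Let its states be $0,\dots,S-1$, with $S\ge2$. In a non-halting state, the machine either increments a counter, or tests a counter and decrements it if it is nonzero. The next state depends on the current state and on the outcome of the test.

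Write $k\in C$ as $Sy+i$ with $y\ge1$ and $0\le i<S$. We let $k$ represent the configuration with state $i$ whose counters are the exponents of $2$ and $3$ in $y$. If $i$ is a halting state, put $f(k)=1$. Otherwise put $f(k)=S\cdot7\mu y+i'$. Here $i'$ is the next state, and $\mu$ is $2$ or $3$ for an increment, $1/2$ or $1/3$ for a decrement, and $1$ if the tested counter is zero. Then $f(k)$ represents the next configuration, which gives iii). The integer $7\mu y$ exceeds $y$, so $f(k)\ge S(y+1)>k$.

Let $r=6S$. The data $i,i',\mu$ depend only on $k$ modulo $r$. In the non-halting case, adding $r$ to $k$ adds the integer $42\mu S$ to $f(k)$. This gives i) and ii), where $H$ is the set of indices $j$ such that $a_j(0)$ has a halting state.
\end{proof}

Every $k\in C$ equals $a_j(x)$ for exactly one pair $(j,x)$. We use the colors $0,1,\dots,r$. The \emph{code} of a vertex $v$ of color $j\ne0$ is $k(v)=a_j(x_j(v))$. We call $v$ \emph{clean} if $x_j(v)=0$ for every $j\in[r]$ with $c_j(v)=0$.

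For a function $g$ on the positive integers, put $\partial g(k)=g(k)-g(f(k))$ for $k\in C$, and define the message
\[
m_g(v)=\sum_{j=1}^r\Big[g\big(a_j(x_j)\big)-g\big(b_j(x_j)\big)-g\big(a_j(0)\big)+g\big(c_ja_j(0)+(1-c_j)b_j(0)\big)\Big].
\]
The arguments of $g$ are integer affine functions of $c_j$ and $x_j$, and the coefficients of the values of $g$ sum to zero. Hence $m_g$ is a feature of level $1$ whenever $g(k)=\pm\sigma(Mk)+\text{constant}$ with $M\in\Z$. Checking the cases $c_j=0$ and $c_j=1$ gives
\begin{equation}\label{eq:message}
m_g(v)=\sum_{j=1}^r\Big[\partial g\big(a_j(x_j)\big)-(1-c_j)\,\partial g\big(a_j(0)\big)\Big].
\end{equation}
In particular, for a clean vertex $v$,
\begin{equation}\label{eq:clean}
m_g(v)=0\ \text{ if $v$ has color $0$,}\qquad m_g(v)=\partial g(k(v))\ \text{ otherwise.}
\end{equation}

Suppose that $n$ halts, and let $n=k_1,\dots,k_m$ be its orbit, with $f(k_m)=1$. Write $k_i=a_{j_i}(y_i)$. The tree $T_n$ has a root $u$ of color $0$ with children $v_1,\dots,v_m$, where $v_i$ has color $j_i$ and has $y_i$ leaves of color $j_i$ as children. Color $0$ plays no role in codes or in cleanness. So in both settings $v_i$ is clean and has code $k_i$, and
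\begin{equation}\label{eq:telescope}
\sum_{i=1}^m m_g(v_i)=g(n)-g(1).
\end{equation}

The next lemma is the independence property on which Theorem~\ref{thm:KB} rests, with three more activations. We include a short proof.

\begin{lemma}\label{lem:independent}
Let $\sigma$ be as in Theorem~\ref{thm:exact}, and let $\mu_1,\dots,\mu_K$ be integers with sum zero. If $\sum_{k=1}^K\mu_k\sigma(-k)=0$, then all the $\mu_k$ are zero.
\end{lemma}

\begin{proof}
Suppose not; we may assume $\mu_K\ne0$. By the simplest case of the Lindemann--Weierstrass theorem, $e$ is transcendental. So an identity between elements of $\Q(X)$ holds as soon as it holds at $X=e$ or at $X=e^2$.

For $\exp$, $\cosh$, $\sinh$ and ELU, the sum is the value at $e$ of a Laurent polynomial in which $X^{-K}$ has a nonzero coefficient. This is a contradiction.

For the other activations, let $\zeta=e^{\sqrt{-1}\,\pi/K}$, so that $\zeta^K=-1$ and $\zeta^k\ne-1$ for $1\le k<K$. The values of sigmoid, SiLU and $\tanh$ at $-k$ are
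\[
\frac1{1+e^k},\qquad\frac{-k}{1+e^k},\qquad\frac2{1+e^{2k}}-1.
\]
In each case we obtain an identity $\sum_k\mu'_k/(1+X^k)=0$ with $\mu'_K\ne0$, although the left side has a pole at $\zeta$. For softplus we obtain $\prod_k(1+X^{-k})^{\mu_k}=1$, although the left side has a zero or a pole at $\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $g(k)=\sigma(-k)$. Given $n\in C$, we construct the two-layer GNN with score
\[
\score(u)=\sum_{v\in N(u)}m_g(v)-g(n)+g(1).
\]
If $n$ halts, then the root of $T_n$ has score $0$ by~\eqref{eq:telescope}.

Conversely, suppose that $\score(u)=0$ in some graph. By~\eqref{eq:message}, there are integers $\mu_k$, almost all zero, such that
\[
g(n)-g(1)=\sum_{k\in C}\mu_k\,\partial g(k).
\]
By Lemma~\ref{lem:independent}, each value $g(k)$ has the same total coefficient on both sides. The identity therefore remains true when $g$ is replaced by any other function. Take the indicator function $\chi$ of the set of elements of $C$ that do not halt. We have $\chi(1)=0$, and $\chi(k)=\chi(f(k))$ for all $k\in C$. Hence $\chi(n)=0$, that is, $n$ halts. The theorem follows from Lemma~\ref{lem:machine}.
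\end{proof}

\begin{remark}
The integers $\mu_k$ may be negative, so the test allows the machine to run backward. That this is harmless for a deterministic machine is an observation going back to Post~\cite{Pos47}.
\end{remark}

\section{A margin for rapidly decaying tails}\label{sec:fast}

We begin by collecting the properties of the activation that the proof of Theorem~\ref{thm:margin} uses. Replacing $\sigma(x)$ by $-\sigma(-x)$ does not change the set of features. In the nondecreasing case we may therefore assume that the soft tail is at $-\infty$.

\begin{lemma}\label{lem:tails}
Let $\sigma$ be as in Theorem~\ref{thm:margin}, normalized as above. There are integers $\tau\ge1$ and $\nu$, a constant $\kappa>0$ and a choice of sign such that the functions
\[
g(x)=\pm\big(\sigma(-x)-\sigma(-\infty)\big),\qquad\psi(z)=\sigma(\nu+z)+\sigma(\nu-z)-2\sigma(\nu)
\]
have the following properties. First,
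\begin{equation}\label{eq:psi}
\psi(z)\ge\kappa\min(z^2,1)\ \text{ for all }z,\qquad\psi(z)\le z^2/\kappa\ \text{ for }|z|\le1.
\end{equation}
Second, $g$ is positive, strictly decreasing and $C^3$ on $[\tau,\infty)$, and one of the following holds on this interval:
\begin{itemize}
\item[(F)] the function $\lambda=-g'/g$ is bounded below by some $\lambda_0>0$, and $\lambda(y)\ge\frac34\lambda(x)$ whenever $y\ge x$;
\item[(S)] $g''$ is decreasing, $0<g''\le1$, and $g''(x+1)/g''(x)\to1$ as $x\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
For SiLU and GELU, take the minus sign and $\nu=0$. Then $\psi(z)$ is $z\tanh(z/2)$ and $z(2\Phi(z)-1)$ respectively, and~\eqref{eq:psi} holds. For SiLU we have $g(x)=x/(1+e^x)$ and $\lambda(x)\to1$. For GELU we have $g(x)=x\Phi(-x)$ and $\lambda(x)/x\to1$. In both cases (F) holds for large $\tau$.

Now let $\sigma$ be nondecreasing and tame, and take the plus sign. Then $g$ is nonincreasing and positive on all of $\R$, and tends to $0$. If a nonzero germ in a Hardy field tends to $0$, then its derivative is nonzero, has the opposite sign, and also tends to $0$. So for large $\tau$ we have $g'<0$, $0<g''\le1$ and $g'''<0$ on $[\tau,\infty)$.

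The germ of $\lambda$ lies in the same Hardy field, so it is eventually monotone and has a limit in $[0,\infty]$. If this limit is not $0$, then (F) holds after increasing $\tau$. If it is $0$, then l'H\^opital's rule gives
\[
\lim g'''/g''=\lim g''/g'=\lim g'/g=0,
\]
since all three limits exist in $[-\infty,\infty]$. Integrating $g'''/g''$ from $x$ to $x+1$ gives (S).

Finally, choose an integer $p\ge\tau+1$ with $g(p)\le g(\tau)/3$, and let $\nu=-p$. Then $\psi(z)=g(p+z)+g(p-z)-2g(p)$. For $|z|\le p-\tau$, Taylor's formula gives $\psi(z)=z^2g''(y)$ with $y$ in the compact interval $[\tau,2p-\tau]$. For $|z|>p-\tau$ we have $\psi(z)\ge g(\tau)-2g(p)\ge g(p)$. This proves~\eqref{eq:psi}.
\end{proof}

For the rest of this section we assume (F), which covers sigmoid, $\tanh$, softplus, ELU, SiLU and GELU. On $[\tau,\infty)$, the logarithmic derivatives of
\[
g(x),\qquad g(2x)/g(x),\qquad g(3x)/g(x)^2
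\]
are $-\lambda(x)$, $\lambda(x)-2\lambda(2x)$ and $2\lambda(x)-3\lambda(3x)$. Each of them is at most $-\lambda_0/4$. Fix a large integer $M\ge\tau$, and for integers $k\ge1$ put $g_i(k)=g(iMk)$ and $\rho(k)=g_2(k)/g_1(k)$. If $M$ is large enough, then for all $k\ge1$,
\begin{equation}\label{eq:decay}
g_1(k+1)\le\frac{g_1(k)}{10},\qquad\rho(k+1)\le\frac{\rho(k)}{10},\qquad g_6(k)\le g_2(k)^2.
\end{equation}
We also have $g_2(k)\le g_1(k)$ and $g_2(k+1)\le g_2(k)/10$. The following lemma is the stable substitute for Lemma~\ref{lem:independent}.

\begin{lemma}\label{lem:stable}
Let $n,h\ge1$ be integers, and let $E$ be a finite multiset of pairs $(k,k')$ of integers with $1\le k<k'$. Suppose that
\begin{equation}\label{eq:approx}
\Big|\sum_{(k,k')\in E}\big(g_i(k)-g_i(k')\big)+g_i(h)-g_i(n)\Big|\le\frac{g_i(h)}{10}\qquad\text{for }i=1,2.
\end{equation}
Then there is a sequence $n=k_1,\dots,k_m=h$, with $m\ge1$, whose consecutive pairs belong to $E$.
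\end{lemma}

\begin{proof}
We use induction on $|E|$. Let $Z_i\ge0$ be the sum over $E$ in~\eqref{eq:approx}. If $n=h$, there is nothing to prove. If $n>h$, then $Z_1+g_1(h)-g_1(n)\ge\frac9{10}g_1(h)$, which contradicts~\eqref{eq:approx}. So assume $n<h$. Then $g_i(h)\le g_i(n)/10$, and~\eqref{eq:approx} gives
\[
0.89\,g_i(n)\le Z_i\le g_i(n)\qquad\text{for }i=1,2.
\]
The term of $Z_1$ indexed by $(k,k')$ is at least $\frac9{10}g_1(k)$. Therefore
\[
\sum_{(k,k')\in E}g_1(k)\le\tfrac{10}9\,g_1(n).
\]
By~\eqref{eq:decay}, no pair has $k<n$. If no pair had $k=n$, we would get
\[
Z_2\le\sum_{(k,k')\in E}\rho(k)g_1(k)\le\frac{\rho(n)}{10}\cdot\frac{10}9\,g_1(n)=\frac{g_2(n)}9,
\]
a contradiction. Hence $E$ contains a pair $(n,n')$. Removing this pair from $E$ and replacing $n$ by $n'$ leaves both sides of~\eqref{eq:approx} unchanged, and the induction hypothesis applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:margin} in case (F)]
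Given $n\in C$, we construct a GNN that satisfies (b) if $n$ halts, and (a) otherwise.

\medskip
\emph{The network.} The first layer computes $m_{g_1}$, $m_{g_2}$ and
\begin{align*}
\delta(v)&=\sum_{j=1}^r\big[g_1(1)-g_1(2-c_j)-g_1(x_j+1)+g_1(x_j+2-c_j)\big],\\
\eta(v)&=\sum_{j\in H}\big[g_1(1)-g_1(1+c_j)\big],\\
\omega(v)&=\sum_{j\in H}\big[g_6\big(a_j(x_j)\big)-g_6\big(a_j(x_j)+c_j\big)\big].
\end{align*}
It also computes the constants $\gamma=g_1(1)-g_1(2)$ and $g_i(n)-g_i(1)$ for $i=1,2$. In each expression the constant $\sigma(-\infty)$ cancels, so all of them are features of level $1$.

The $j$-th term of $\delta$ vanishes if $c_j=1$ or $x_j=0$, and otherwise it is at least $\gamma-g_1(2)\ge\gamma/2$. Thus $\delta(v)=0$ if $v$ is clean, and $\delta(v)\ge\gamma/2$ if not. If the color of $v$ is not in $H$, then $\eta(v)=\omega(v)=0$. If it is in $H$, then $\eta(v)=\gamma$ and $0<\omega(v)\le g_6(k(v))$.

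For a vertex $u$, with all sums taken over $v\in N(u)$, let
\begin{gather*}
z_i=\sum m_{g_i}(v)-g_i(n)+g_i(1)\quad(i=1,2),\\
z_3=\sum\delta(v),\qquad z_4=\sum\eta(v)-\gamma,\qquad W=\sum\omega(v).
\end{gather*}
Since $g$ is positive, decreasing and $C^1$ on $[\tau,\infty)$, there is a constant $K_0$ such that $g(\tau)-g(\tau+w)\le K_0\min(w,1)$ for all $w\ge0$. Let $\epsilon=\min(1/10,\gamma/2)$, and fix an integer $K\ge K_0/(\kappa\epsilon^2)$. Then
\[
R(u)=g(\tau)-g(\tau+W)-K\sum_{i=1}^4\psi(z_i)
\]
is a feature of level $2$, and we define the score by
\begin{equation}\label{eq:score}
\score(v)=\sum_{u\in N(v)}R(u).
\end{equation}
The integers $\tau,\nu,M,K$ do not depend on $n$, so this three-layer GNN is computable from $n$.

\medskip
\emph{If $R(u)>0$ for some vertex $u$ of some graph, then $n$ halts.} By~\eqref{eq:psi}, we have $K\kappa\min(z_i^2,1)<K_0\min(W,1)$ for each $i$. Hence
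\begin{equation}\label{eq:small}
z_i^2<\epsilon^2\min(W,1)\qquad\text{for }i=1,\dots,4.
\end{equation}
In particular $|z_3|<\gamma/2$ and $|z_4|<\gamma/2$. So every vertex of $N(u)$ is clean, and exactly one of them has its color in $H$. Let $h$ be the code of this vertex, so that $f(h)=1$. By~\eqref{eq:decay} we have $W\le g_6(h)\le g_2(h)^2$, and~\eqref{eq:small} gives
\[
|z_i|\le g_2(h)/10\le g_i(h)/10\qquad\text{for }i=1,2.
\]
Let $E$ be the multiset of pairs $(k(v),f(k(v)))$, where $v$ ranges over the vertices of $N(u)$ with color in $[r]\setminus H$. These pairs are increasing by Lemma~\ref{lem:machine}. By~\eqref{eq:clean}, the vertex with code $h$ contributes $g_i(h)-g_i(1)$ to $z_i$, and $z_i$ is exactly the expression inside the absolute value in~\eqref{eq:approx}. By Lemma~\ref{lem:stable}, the orbit of $n$ contains $h$, so $n$ halts.

Consequently, if $n$ does not halt, then $R\le0$ everywhere and (a) holds.

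\medskip
\emph{If $n$ halts, then (b) holds.} Take $q$ copies of $T_n$, and make their roots the children of a new root of color $0$. The new root is clean and has color $0$, so in the undirected setting it contributes nothing to the sums computed by its children. At the root $u$ of each copy, $z_1=z_2=0$ by~\eqref{eq:telescope}. Also $z_3=z_4=0$, because all the $v_i$ are clean and only $v_m$ has its color in $H$. Finally $W=\omega(v_m)>0$. So $R(u)=g(\tau)-g(\tau+W)$ is positive and independent of $q$. The score of the new root is $qR(u)$, which tends to infinity with $q$.
\end{proof}

\begin{remark}
Only two biases depend on $n$: the number of colors, the architecture and all other weights are fixed. The proof also works if a vertex may carry several colors, as in~\cite{BLMT24}, by treating each pair $(v,j)$ with $c_j(v)=1$ separately. The margin concerns the score only. The hidden layers rely on exact cancellations, so there is no conflict with decidability in finite precision~\cite{SST25}.
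\end{remark}

\section{A margin for slowly decaying tails}\label{sec:slow}

We now assume (S), which covers $\arctan$ and $x/(1+|x|)$. It is classical that finite differences of an activation approximate polynomials~\cite{Pin99}. Here we need a version whose errors have a known sign. For $y\ge\tau$ and $p,q\in\N$, let
\[
D(y;p,q)=g(y)-g(y+p)-g(y+q)+g(y+p+q).
\]
This is the integral of $g''(y+y_1+y_2)$ over $(y_1,y_2)\in[0,p]\times[0,q]$. Since $g''$ is decreasing,
\begin{equation}\label{eq:sandwich}
pq\,g''(y+p+q)\le D(y;p,q)\le pq\,g''(y).
\end{equation}

\begin{lemma}\label{lem:product}
For $p,q,t\in\N$ and $y\ge\tau$, let
\begin{align*}
D^+&=D(y+t+1;p,q)+D(y+t+1;1,1)-D(y;t,1),\\
D^-&=D(y+p+q;t+1,1)-D(y;p,q).
\end{align*}
If $D^+>0$ and $D^->0$, then $pq=t$. Conversely, if $pq=t$, then $D^\pm/D(y;1,1)\to1$ as $y\to\infty$.
\end{lemma}

\begin{proof}
By~\eqref{eq:sandwich},
\[
D^+\le(pq+1-t)\,g''(y+t+1),\qquad D^-\le(t+1-pq)\,g''(y+p+q).
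\]
If both are positive, then $|pq-t|<1$, so $pq=t$. For the converse, \eqref{eq:sandwich} and (S) show that $D(y+c;p',q')/g''(y)\to p'q'$ for all fixed $c,p',q'\in\N$. It remains to apply this to each term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:margin} in case (S)]
By the negative solution of Hilbert's tenth problem~\cite{Mat93}, it is undecidable whether a polynomial equation with integer coefficients has a solution in natural numbers. Move the negative terms to the other side, and introduce one unknown for each intermediate product. The equation becomes a system
\[
p_j(x)\,q_j(x)=t_j(x)\qquad(j\in[J])
\]
in unknowns $x\in\N^{d}$, where $p_j,q_j,t_j$ are affine functions with coefficients in $\N$.

We use the colors $0,\dots,d+1$. At a vertex $u$, let $x=(x_1(u),\dots,x_d(u))$ and $y=\tau+x_{d+1}(u)$. Let $D_j^\pm$ be the quantities of Lemma~\ref{lem:product} for the triple $(p_j(x),q_j(x),t_j(x))$, and let $D_0=D(y;1,1)\in(0,1]$. All of these are features of level $1$. Fix an integer $K\ge\kappa^{-2}$, let
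\[
R(u)=\psi(D_0)-K\sum_{j=1}^J\big[\psi(D_j^+-D_0)+\psi(D_j^--D_0)\big],
\]
and define the score by~\eqref{eq:score}.

Suppose that $R(u)>0$. By~\eqref{eq:psi}, $\min\big((D_j^\pm-D_0)^2,1\big)<D_0^2\le1$ for every $j$. Hence $D_j^\pm>0$, and $x$ solves the system by Lemma~\ref{lem:product}. So (a) holds if the system has no solution.

Now let $x$ be a solution. Take a star whose center $u$ has color $0$, with $x_i$ leaves of color $i$ for each $i\in[d]$ and $y-\tau$ leaves of color $d+1$. By Lemma~\ref{lem:product} and~\eqref{eq:psi}, $R(u)\ge(\kappa-o(1))D_0^2$ as $y\to\infty$. Fix $y$ with $R(u)>0$. Attaching many copies of this star to a root of color $0$ does not change $R(u)$, and gives arbitrarily large scores. So (b) holds.
\end{proof}

\section{Decidability with two layers}\label{sec:two}

Let $\sigma\in\{\mathrm{sigmoid},\tanh\}$. We use the following theorem, in which $e^\Z$ is a predicate for the set of integer powers of $e$.

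\begin{theorem}[{Gallego-Hern\'andez and Mansutti~\cite[Theorem 1.1]{GHM25}}]\label{thm:GHM}
The existential theory of the structure $(\R;0,1,e,+,\cdot,e^\Z,<,=)$ is decidable.
\end{theorem}

Fix a two-layer $\sigma$-GNN with colors $1,\dots,\ell$, and write $x(v)=(x_1(v),\dots,x_\ell(v))$. If $v$ has color $i$, then $\xi^1(v)=\sigma(\Lambda_i(x(v)))$ for a rational affine map $\Lambda_i:\N^\ell\to\Q^d$. Therefore
\[
\score(v)=\alpha_i(x(v))+\sum_{w\in N(v)}\beta_{\mathrm{col}(w)}(x(w)),
\]
where $\alpha_i(x)=A_2\,\sigma(\Lambda_i(x))+\mathbf b_2$ and $\beta_j(x)=B_2\,\sigma(\Lambda_j(x))$. Let $q$ be a common denominator of the weights and biases of the first layer, and let $\theta=e^{1/q}$. Since $\theta$ is computable and transcendental, we can compute and compare in the field $\Q(\theta)$. A \emph{box} is a product of $\ell$ nonempty intervals of $\N$, bounded or not.

\begin{lemma}\label{lem:sup}
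Let $\varphi$ be one of the functions $\alpha_i,\beta_i$, and let $X$ be a box.
\begin{itemize}
\item[i)] Given $\gamma\in\Q(\theta)$, one can decide whether $\varphi(x)>\gamma$ for some $x\in X$, and whether $\varphi(x)=\gamma$ for some $x\in X$.
\item[ii)] The supremum of $\varphi$ on $X$ belongs to $\Q(\theta)$ and can be computed.
\end{itemize}
\end{lemma}

\begin{proof}
In the structure of Theorem~\ref{thm:GHM}, $\theta$ is the positive solution of $\theta^q=e$, and $y$ is an integer power of $\theta$ if and only if $y>0$ and $y^q\in e^\Z$. Put $y_j=\theta^{x_j}$. The condition $x\in X$ becomes a list of bounds on the $y_j$. The value $\varphi(x)$ becomes a rational function of $\theta,y_1,\dots,y_\ell$ with rational coefficients and a positive denominator. So both questions in i) are existential sentences, and Theorem~\ref{thm:GHM} applies.

For ii), consider the compact countable subset $Y=\frac1q\Z\cup\{\pm\infty\}$ of the extended real line. The activation extends continuously to $Y$, with values in $\Q(\theta)$. So $\varphi=\bar\varphi\circ\Lambda_i$ for a continuous function $\bar\varphi$ on $Y^d$ with values in $\Q(\theta)$. The supremum of $\varphi$ on $X$ is the maximum of $\bar\varphi$ on the closure of $\Lambda_i(X)$ in $Y^d$.

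A point $p\in Y^d$ lies in this closure if and only if for every $T\in\N$ there is $x\in X$ such that $\Lambda_i(x)$ agrees with $p$ in the finite coordinates of $p$, exceeds $T$ where $p$ is $+\infty$, and is less than $-T$ where $p$ is $-\infty$. This is a sentence of Presburger arithmetic, so it is decidable. We enumerate the points $p$ of the closure, and stop when i) reports that no $x\in X$ satisfies $\varphi(x)>\bar\varphi(p)$. The search terminates, and $\bar\varphi(p)$ is then the supremum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
It suffices to decide, for each color $i$, whether some vertex $v$ of color $i$ is accepted. Let $X=\N^\ell$ in the directed setting, and $X=\{x\in\N^\ell:x_i\ge1\}$ in the undirected setting. Every $w\in N(v)$ has $x(w)\in X$. Conversely, every finite list of colors and vectors in $X$ is realized by the children of a root of color $i$ in a tree of depth at most two. Using Lemma~\ref{lem:sup}, we compute $\beta_j^*=\sup_X\beta_j$ for each color $j$, and the set $U$ of colors for which this supremum is not attained. We also compute a rational number $A$ with $|\alpha_i|\le A$.

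If some $\beta_j^*$ is positive, then a root with sufficiently many identical children of color $j$, each sending a positive message, is accepted. So assume that $\beta_j^*\le0$ for all $j$. Among the vertices of color $i$ with $x(v)=x$, the supremum of the score is
\[
\score^*(x)=\alpha_i(x)+\sum_{j=1}^\ell x_j\beta_j^*,
\]
and it is attained if and only if $x_j=0$ for all $j\in U$. We must therefore decide whether there is $x\in\N^\ell$ with $\score^*(x)>0$, or with $\score^*(x)=0$ and $x_j=0$ for all $j\in U$.

Such an $x$ satisfies $x_j\le A/|\beta_j^*|$ whenever $\beta_j^*<0$. We try all values of these coordinates. Once they are fixed, $\sum_jx_j\beta_j^*$ is a known element of $\Q(\theta)$, and both questions are instances of Lemma~\ref{lem:sup}~i).
\end{proof}

\begin{remark}
For the sigmoid and the hyperbolic tangent, Theorem~\ref{thm:two} shows that the number of layers in Theorem~\ref{thm:margin} cannot be reduced. The same is true of Theorem~\ref{thm:exact}, since with one layer the score is an affine function of $x(v)$ for each color. With two layers, one can decide whether the score is ever nonnegative and whether it is ever nonpositive, but not whether it is ever zero.
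\end{remark}

\end{document}
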